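\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KODE}{\mathrm{KODE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimality of an Exploration-free Method for a Linear Bandit Driven by a Linear Gaussian Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exploration-free learner always plays the action with the highest predicted reward. Gornet, Mo, and Sinopoli proposed such a method, KODE, for a linear bandit whose parameter is the state of a known linear Gaussian dynamical system. They stated a regret bound that is linear in the horizon and of first order in the standard deviation of the Kalman filter error. We prove a second-order bound that holds for every system: if the error is at most a fraction $\rho$ of the signal, KODE loses at most a fraction $2\rho^2/(1+\rho^2)$ of the highest possible expected reward, whatever the dimension and the number of actions. If the system is observable along every action sequence, KODE is within a constant factor of the best policy. Generically its regret over $n$ rounds is $\Theta(n)$, $\Theta(\sqrt n)$, or $\Theta(1)$ as the spectral radius is below, equal to, or above one. For a generic rotation with small process noise of size $\varepsilon$ and measurement noise of size $\sigma$, we show that the optimal regret is $(\kappa+o(1))\sigma\varepsilon n$ with an explicit $\kappa$, and that KODE attains this constant. Finally, we determine for which rotations observability from each single action suffices. Closed-form examples illustrate the results and show that the earlier bound needs correction.
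\end{abstract}

\section{Introduction}

In a Stochastic Multi-Armed Bandit (SMAB), a learner picks one action per round and sees only the reward of that action. Performance is measured by regret, the expected reward lost against the best action of each round. Most methods give up some immediate reward in order to explore. Exploration-free methods do not, so they rely on the environment to supply the missing information.

Motivated by hyperparameter optimization, Gornet, Mo, and Sinopoli \cite{kode} studied a linear bandit whose reward is the output of a known Linear Gaussian Dynamical System (LGDS). Their method, Kalman filter Observability Dependent Exploration (KODE), plays the best action for the Kalman prediction. Their main regret bound \cite[Theorem 1]{kode} is
\begin{equation}\label{eq:old}
R_n\le n\max_{a,a'\in\A}\sqrt{2(a-a')^\top P_{\overline a}(a-a')/\pi}.
\end{equation}
Here $P_a$ is the steady-state error covariance when action $a$ is played forever, and $P_{\overline a}$ is assumed to dominate every $P_a$ and the initial covariance. A bound of this kind does not say whether a learner that explores could do better. Moreover, \eqref{eq:old} needs two repairs, as Section \ref{sec:examples} shows. It lacks a factor of order $\sqrt{\log k}$ for $k$ actions, and $P_{\overline a}$ must be replaced by a matrix that bounds the error when actions switch.

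This paper makes four contributions. Theorem \ref{thm:upper} is a regret bound for every LGDS that implies the repaired form of \eqref{eq:old} and improves it from first to second order in the error. Theorem \ref{thm:order} shows that KODE is order-optimal among all policies under an observability condition that holds for almost every state matrix. In particular, its regret is generically sublinear when the LGDS is not stable. Theorem \ref{thm:sharp}, the sharpest result, determines the optimal regret under slow drift, including the leading constant, and shows that the ratio of KODE's regret to the optimal regret tends to one. In that regime the repaired form of \eqref{eq:old} gives $O(\sqrt{\sigma\varepsilon})$ per round, while the true value is asymptotic to $\kappa\sigma\varepsilon$. Theorem \ref{thm:resonance} identifies resonance between eigenvalues as the exact reason why observability from each single action can fail to protect KODE.

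Section \ref{sec:problem} sets up the model. Section \ref{sec:method} recalls KODE and contains the proofs: general systems are treated in Subsection \ref{sec:performance}, slow drift in Subsection \ref{sec:slow}, and resonance in Subsection \ref{sec:obs}. Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} concludes.

\subsection{Related Work}

The closest work after \cite{kode} is its sequel \cite{idea}, which proposes two exploring methods for the same model and gives regret lower bounds that are linear in $n$ for stable systems. Our Lemma \ref{lem:lower} is the counterpart for finite action sets of \cite[Theorem 2]{idea}, which concerns the sphere. We give a proof that does not treat the prediction as Gaussian, since it need not be Gaussian under adaptive sampling. Unknown dynamics are studied in \cite{restless,trella}. To our knowledge, matching upper and lower bounds were not available for the model of \cite{kode}.

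Independent Brownian and autoregressive arms are analyzed in \cite{slivkins,chen}, and drifting Gaussian processes in \cite{bogunovic}. For the last model with a squared exponential kernel, \cite{mandl} obtains average regret $\widetilde O(\sqrt\varepsilon)$, in our parametrization, with an optimistic method. That model has no rotation, so the rate is not directly comparable with ours.

In static contextual bandits, greedy methods succeed when the contexts are diverse \cite{bastani,kannan}. It is also well known that a margin condition makes regret quadratic in the estimation error \cite{goldenshluger,bastani}. Theorem \ref{thm:upper} obtains such a rate from convexity, without a margin constant. Pathwise observability, and its derivation from van der Waerden's theorem, are due to Babaali and Egerstedt \cite{babaali}. The same resonances govern Kalman filtering with erasures \cite{park}. The averaged Riccati equation of Subsection \ref{sec:slow} is classical for tracking with exogenous regressors \cite{ljung}. Here the regressors are chosen by an arbitrary policy, and the approximation must hold on the rare rounds in which two actions are nearly tied.

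\smallskip
\noindent\textbf{Notation:} We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}

The environment is the LGDS
\begin{equation}\label{eq:lgds}
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\ip{a_t}{z_t}+\eta_t,\qquad t\ge1,
\end{equation}
where $z_t\in\R^d$, and $z_1\sim\N(0,Z_1)$, $\xi_t\sim\N(0,Q)$, $\eta_t\sim\N(0,\sigma^2)$ are independent, with $\sigma>0$. All parameters are known. A policy chooses $a_t\in\A$ using the sigma algebra $\mathcal F_{t-1}$ generated by $X_1,\dots,X_{t-1}$ and an independent random seed. We put $Z_t=\E[z_tz_t^\top]$.

\begin{assumption}\label{as:actions}
The set $\A$ consists of $k\ge2$ points on the surface of an ellipsoid centered at the origin.
\end{assumption}

This is the unit sphere assumption of \cite{kode}, in a form preserved by changes of state coordinates, and it is in force throughout. It implies that no three actions are collinear. The next two assumptions are used only where stated.

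\begin{assumption}\label{as:control}
The pair $(\Gamma,Q^{1/2})$ is controllable.
\end{assumption}

\begin{assumption}\label{as:path}
The pair $(\Gamma,\A)$ is \emph{pathwise observable}: for some $N$,
\[
\sum_{j=0}^{N-1}(\Gamma^\top)^ja_ja_j^\top\Gamma^j\succ0\qquad\text{for all }a_0,\dots,a_{N-1}\in\A .
\]
\end{assumption}

Let $\D=\{a-b:a,b\in\A,\ a\ne b\}$ and define
\[
h(x)=\max_{a\in\A}\ip ax,\qquad \Delta(a,x)=h(x)-\ip ax,\qquad w(\Sigma)=\E\,h(\zeta)\ \text{ for }\zeta\sim\N(0,\Sigma).
\]
Let $\alpha(x)$ be the maximizer in $h(x)$, with ties broken by a fixed ordering of $\A$. The \emph{Oracle} plays $\alpha(z_t)$, and its expected reward is $w(Z_t)$.

\begin{problem}\label{prob}
Find a policy $\pi$ that minimizes the regret $R_n^\pi=\sum_{t=1}^nr_t^\pi$, where $r_t^\pi=\E\,\Delta(a_t,z_t)$. The optimal value is denoted by $R_n^*=\inf_\pi R_n^\pi$.
\end{problem}

The Kalman predictor starts from $\hat z_1=0$ and $P_1=Z_1$, and evolves as
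\begin{equation}\label{eq:kalman}
\begin{aligned}
\hat z_{t+1}&=\Gamma\Big(\hat z_t+P_ta_t\frac{X_t-\ip{a_t}{\hat z_t}}{a_t^\top P_ta_t+\sigma^2}\Big),\\
P_{t+1}&=g(P_t,a_t)\triangleq\Gamma\Big(P_t-\frac{P_ta_ta_t^\top P_t}{a_t^\top P_ta_t+\sigma^2}\Big)\Gamma^\top+Q .
\end{aligned}
\end{equation}
We use two known facts. The first is the conditionally Gaussian filter \cite{cks}, and the second is the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{adler}.

\begin{lemma}\label{lem:facts}
(a) Under any policy, the law of $z_t$ given $\mathcal F_{t-1}$ is $\N(\hat z_t,P_t)$. For a fixed action sequence, $P_t$ is the least error covariance of any predictor, so $P_t\preceq Z_t$. The map $g(\cdot,a)$ is monotone.

(b) If two Gaussian vectors $Y,Y'$ have the same mean and $\operatorname{Var}(Y_i-Y_j)\le\operatorname{Var}(Y_i'-Y_j')$ for all $i,j$, then $\E\max_iY_i\le\E\max_iY_i'$.
\end{lemma}

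Since $P_t$ is a function of $a_1,\dots,a_{t-1}$ alone, a bound on $P_t$ for all fixed action sequences holds under every policy. Lemma \ref{lem:facts}(a) also gives $\E\ip{a_t}{z_t}=\E\ip{a_t}{\hat z_t}$, and hence
\begin{equation}\label{eq:basic}
r_t^\pi\ge\E[h(z_t)-h(\hat z_t)].
\end{equation}

Call a matrix \emph{nonresonant} if its eigenvalues are distinct and nonzero and no ratio of two different eigenvalues is a root of unity. The argument of \cite{babaali} gives a test for Assumption \ref{as:path}.

\begin{lemma}\label{lem:vdw}
If $\Gamma$ is nonresonant and $(\Gamma,a^\top)$ is observable for each $a\in\A$, then $(\Gamma,\A)$ is pathwise observable.
\end{lemma}
\begin{proof}
By van der Waerden's theorem there is an $N$ such that every sequence in $\A^N$ takes a constant value $a$ on some progression $j_0+im$, $0\le i<d$, with $m\ge1$. The matrix $\Gamma^m$ has distinct eigenvalues and the same eigenvectors as $\Gamma$, so $(\Gamma^m,a^\top)$ is observable. Thus $a^\top\Gamma^{im}\Gamma^{j_0}x=0$ for all $0\le i<d$ forces $x=0$.
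\end{proof}

For any given $\A$, Assumption \ref{as:path} therefore holds for Lebesgue-almost every $\Gamma$ and all its nonzero multiples. This includes, with probability one, the rescaled Gaussian matrices in the experiments of \cite{kode}.

\section{The Exploration-Free Method}\label{sec:method}

In each round KODE \cite{kode} plays
\[
a_t=\alpha(\hat z_t),
\]
observes $X_t$, and applies \eqref{eq:kalman}. For this policy \eqref{eq:basic} is an equality. Its actions depend on past rewards, so $P_t$ is random and $\hat z_t$ is in general not Gaussian. The proofs below rely on the fact that the state $z_t$ remains Gaussian.

\subsection{Performance Analysis}\label{sec:performance}

We first bound KODE's regret and then compare it with that of an arbitrary policy. Define the relative error $\rho_t\in[0,1]$ by
\[
\rho_t^2=\max_{a_1,\dots,a_{t-1}\in\A}\ \max_{u\in\D}\frac{u^\top P_tu}{u^\top Z_tu}\qquad(0/0=0).
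\]

\begin{theorem}\label{thm:upper}
For every LGDS \eqref{eq:lgds},
\begin{equation}\label{eq:quadratic}
R_n^\KODE\le\sum_{t=1}^n\frac{2\rho_t^2}{1+\rho_t^2}\,w(Z_t).
\end{equation}
More generally, let $\overline P\succeq0$ be deterministic, and suppose that under KODE $u^\top P_tu\le u^\top\overline Pu$ almost surely for all $u\in\D$. Then
\begin{equation}\label{eq:general}
r_t^\KODE\le\inf_{s>1}\frac{w(Z_t+s^2\overline P)-w(Z_t)}{s-1}\le w(\overline P)\le\max_{u\in\D}\sqrt{u^\top\overline Pu\,\log k}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\zeta\sim\N(0,\overline P)$ be independent of everything else, and put $f(s)=\E\,h(\hat z_t+s\zeta)$. This function is convex, and $r_t^\KODE=w(Z_t)-f(0)$. Applying Lemma \ref{lem:facts}(b) conditionally on $\mathcal F_{t-1}$ gives $f(1)\ge\E\,h(z_t)=w(Z_t)$. Jensen's inequality, conditionally on $\mathcal F_{t-1}$ and $\zeta$, gives
\[
f(s)\le\E\,h(z_t+s\zeta)=w(Z_t+s^2\overline P).
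\]
For $s>1$, convexity yields $sf(1)\le(s-1)f(0)+f(s)$. Therefore
\[
(s-1)f(0)\ge s\,w(Z_t)-w(Z_t+s^2\overline P),
\]
which is the first inequality in \eqref{eq:general}. The second follows by letting $s\to\infty$. For the third, use Lemma \ref{lem:facts}(b) to compare with $k$ independent centered Gaussians of variance $\frac12\max_uu^\top\overline Pu$, and recall that the expected maximum of $k$ standard Gaussians is at most $\sqrt{2\log k}$.

Now take $\overline P=\rho_t^2Z_t$. The quotient in \eqref{eq:general} becomes $w(Z_t)(\sqrt{1+s^2\rho_t^2}-1)/(s-1)$. If $\rho_t<1$, the choice $s=2/(1-\rho_t^2)$ makes this equal to $2\rho_t^2w(Z_t)/(1+\rho_t^2)$. If $\rho_t=1$, let $s\to\infty$. Summing over $t$ proves \eqref{eq:quadratic}.
\end{proof}

The rightmost term of \eqref{eq:general} is the repaired form of \eqref{eq:old}. It corresponds to $s=\infty$, and the gain comes from using a finite $s$. Next we give a lower bound of the same shape.

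\begin{lemma}\label{lem:lower}
If $\underline P\succeq0$ is deterministic and $P_t\succeq\underline P$ almost surely under $\pi$, then $r_t^\pi\ge w(Z_t)-w(Z_t-\underline P)$.
\end{lemma}
\begin{proof}
Let $\zeta,\zeta'$ be standard Gaussian vectors, independent of each other and of $\mathcal F_{t-1}$, and put $y=\hat z_t+(P_t-\underline P)^{1/2}\zeta'$. By Lemma \ref{lem:facts}(a), $y+\underline P^{1/2}\zeta\sim\N(0,Z_t)$. The two summands are independent, so dividing characteristic functions gives $y\sim\N(0,Z_t-\underline P)$. By Jensen's inequality $\E\,h(\hat z_t)\le\E\,h(y)$, and \eqref{eq:basic} completes the proof.
\end{proof}

For $d=1$ and $\A=\{\pm1\}$, the variance $P_t$ is deterministic and Lemma \ref{lem:lower} gives $r_t^\pi\ge\rho_t^2w(Z_t)/2$. So \eqref{eq:quadratic} cannot be improved by more than a factor of four at any value of $\rho_t$. The following theorem matches the two bounds system by system.

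\begin{theorem}\label{thm:order}
(a) If $0\preceq\underline P\preceq P_t\preceq K\underline P$ for every action sequence, then every policy $\pi$ satisfies
\[
r_t^\KODE\le(1+4K)^{(d+1)/2}\,r_t^\pi .
\]
(b) Under Assumptions \ref{as:control} and \ref{as:path}, $R_n^\KODE\le C(1+R_n^*)$ with $C$ independent of $n$.

(c) Suppose in addition that $\Gamma$ is diagonalizable with spectral radius $\lambda_*$, and that each $u\in\D$ has $u^\top v\ne0$ for some eigenvector $v$ whose eigenvalue has modulus $\lambda_*$. Then $R_n^\KODE$ and $R_n^*$ are both $\Theta(n)$ if $\lambda_*<1$, $\Theta(\sqrt n)$ if $\lambda_*=1$, and $\Theta(1)$ if $\lambda_*>1$.
\end{theorem}
\begin{proof}
(a) Put $\Sigma=Z_t-\underline P$ and take independent $x\sim\N(0,\Sigma)$ and $\zeta\sim\N(0,\underline P)$. For $s\ge1$ define
\[
\Phi(s)=w(\Sigma+s^2\underline P)-w(\Sigma)=\E\,\Delta(\alpha(x),x+s\zeta)=s\,\E\,\Delta(\alpha(x/s),x/s+\zeta).
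\]
The law of $x/s$ has density at most $s^d$ with respect to the law of $x$. Since $\Delta\ge0$, it follows that $\Phi(s)\le s^{d+1}\Phi(1)$. Lemma \ref{lem:lower} gives $\Phi(1)\le r_t^\pi$, while \eqref{eq:general} with $s=2$ gives
\[
r_t^\KODE\le w(Z_t+4K\underline P)-w(Z_t)\le\Phi(\sqrt{1+4K}).
\]

(b) By (a) it suffices to show that $cI\preceq P_t\preceq CI$ for all $t>\max(N,d)$ and all fixed action sequences. Estimate $z_{t-N}$ by least squares from the last $N$ rewards, which Assumption \ref{as:path} permits, and multiply by $\Gamma^N$. The error of this predictor of $z_t$ is a linear function of the noises in those $N$ rounds. Its coefficients depend only on the last $N$ actions, for which there are finitely many choices. Hence $P_t\preceq CI$.

By monotonicity, $P_t$ dominates the matrix obtained by applying the last $d$ Riccati steps to $0$. By Assumption \ref{as:control}, that matrix is the conditional covariance of a nondegenerate Gaussian vector given $d$ observations with independent nondegenerate noise. It is therefore positive definite, and again there are finitely many such matrices.

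(c) Let $v_t=\sum_{j=0}^{t-1}\lambda_*^{2j}$. Diagonalizability gives $\|Z_t\|\le Cv_t$. We also have $\sum_{j=0}^{d-1}\Gamma^jQ(\Gamma^\top)^j\succeq cI$, and $|(\Gamma^\top)^ju|\ge c\lambda_*^j$ for $u\in\D$. So for $t>d$,
\[
u^\top Z_tu\ge c\sum_{0\le i<\lfloor(t-1)/d\rfloor}|(\Gamma^\top)^{di}u|^2\ge cv_t .
\]
Thus $w(Z_t)=\Theta(\sqrt{v_t})$ and $\rho_t^2=O(1/v_t)$, and Theorem \ref{thm:upper} gives $r_t^\KODE=O(v_t^{-1/2})$. Conversely, $Z_t-cI\preceq(1-c/\|Z_t\|)Z_t$, so Lemma \ref{lem:lower} gives $r_t^\pi\ge c\,w(Z_t)/(2\|Z_t\|)=\Omega(v_t^{-1/2})$ uniformly in $\pi$. Summing over $t$ gives the three rates.
\end{proof}

\subsection{Exact Optimality Under Slow Drift}\label{sec:slow}

For a stable LGDS every policy has linear regret, and the question is the slope. A stable controllable LGDS in steady state can be normalized so that $Z_t=I$. Then $\Gamma\Gamma^\top=I-Q$, and the polar decomposition puts it in the form
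\begin{equation}\label{eq:slow}
\Gamma=(I-\varepsilon^2Q_0)^{1/2}U,\qquad Q=\varepsilon^2Q_0\preceq I,\qquad Z_1=I,
\end{equation}
with $U$ orthogonal. We fix $U$, $Q_0$, and $\A$, and let $\varepsilon\to0$. The size of the error covariance and the forgetting rate of the filter will be, respectively,
\[
p=\sigma\varepsilon,\qquad q=\varepsilon/\sigma .
\]
In this subsection constants do not depend on $\varepsilon$, $\sigma$, $t$, or $n$.

\begin{assumption}\label{as:slow}
The pair $(U,Q_0^{1/2})$ is controllable, $(U,\A)$ is pathwise observable, and $U^mu\ne u$ for all $u\in\D$ and $m\ge1$.
\end{assumption}

For $d\ge2$, any $\A$, and any $Q_0\ne0$, this holds for Haar-almost every $U\in SO(d)$. This follows from Lemma \ref{lem:vdw}, because the rotation angles of a random $U$ have a joint density and its invariant planes are uniformly oriented.

Let $\mu$ be the Haar probability measure on the closure of the group $\{U^j:j\in\mathbb Z\}$. By Weyl's equidistribution theorem, the empirical measure of $U,\dots,U^L$ converges weakly to $\mu$. Define
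\[
\overline Q=\int VQ_0V^\top\mu(dV),\qquad M(x)=\int V\alpha(V^\top x)\,\alpha(V^\top x)^\top V^\top\mu(dV).
\]
Thus $M(x)$ is the average observability Gramian of the \emph{Oracle}'s actions along the noiseless trajectory that ends at $x$. Replacing $V$ by $VU^j$ and averaging over consecutive $j$ shows, by Assumption \ref{as:slow}, that $\overline Q\succ0$ and $cI\preceq M(x)\preceq CI$. Let $\Pi(x)$ be the positive definite solution of $\Pi M(x)\Pi=\overline Q$, that is,
\[
\Pi=M^{-1/2}\big(M^{1/2}\overline QM^{1/2}\big)^{1/2}M^{-1/2}.
\]
For $u\in\D$, let $\gamma_u$ be the standard Gaussian measure on the hyperplane $u^\perp$, multiplied by $1/(\sqrt{2\pi}\,|u|)$. Let $F_{ab}=\{x:\ip ax=\ip bx=h(x)\}$ be the set where $a$ and $b$ tie for the highest reward. Summing over ordered pairs, set
\begin{equation}\label{eq:kappa}
\kappa=\frac14\sum_{a\ne b}\int_{F_{ab}}(b-a)^\top\Pi(x)(b-a)\,\gamma_{b-a}(dx).
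\end{equation}
We have $0<\kappa<\infty$, since $F_{ab}$ has dimension $d-1$ when $[a,b]$ is an edge of the convex hull of $\A$.

\begin{theorem}\label{thm:sharp}
Consider \eqref{eq:slow} under Assumption \ref{as:slow}. Along any sequence of $(\varepsilon,\sigma,n)$ with $p\to0$, $q\to0$, and $np/(1+\sigma^2\log n)\to\infty$,
\[
R_n^\KODE=(\kappa+o(1))\,\sigma\varepsilon n\qquad\text{and}\qquad R_n^*=(\kappa+o(1))\,\sigma\varepsilon n .
\]
In particular, $R_n^\KODE/R_n^*\to1$.
\end{theorem}

For fixed $\sigma$, the conditions say that $\varepsilon\to0$ and $n\varepsilon/\log n\to\infty$. The proof uses two lemmas. The first is deterministic, and shows that all action sequences with small recent regret produce nearly the same error covariance. Call $x$ \emph{regular} if the maximizer in $h(V^\top x)$ is unique for $\mu$-almost every $V$.

\begin{lemma}\label{lem:riccati}
Consider \eqref{eq:slow} with $(U,\A)$ pathwise observable in $N$ steps.

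(a) If $q\le1/N$ and $t>N$, then $P_t\preceq C(p+\sigma^2/t)I$ for every action sequence.

(b) Under Assumption \ref{as:slow}, $\gamma_u$-almost every $x$ is regular, for each $u\in\D$.

(c) Under Assumption \ref{as:slow}, for each regular $x$ and each $\beta>0$ there are $T,\delta>0$ with the following property. If $p,q\le\delta$, $t\ge(T+2)/q$, and
\begin{equation}\label{eq:nominal}
q\sum_{1\le j\le T/q}\Delta(a_{t-j},U^{-j}x)\le\delta,
\end{equation}
then $\|P_t/p-\Pi(x)\|\le\beta$.
\end{lemma}
\begin{proof}
(a) We have $\|\Gamma\|\le1$ and $\|\Gamma-U\|\le\varepsilon^2\|Q_0\|$. Hence
\begin{equation}\label{eq:drift}
\E|U^jz_{t-j}-z_t|^2=2\tr(I-\Gamma^jU^{-j})\le Cj\varepsilon^2 .
\end{equation}
Fix the actions, and put $b_j=U^ja_{t-j}$ and $L=\min(t-1,\lfloor1/q\rfloor)\ge N$. Any $N$ consecutive terms of $J=\sum_{j=1}^Lb_jb_j^\top$ sum to an orthogonal conjugate of an observability Gramian, so $J\succeq cLI$. Since $X_{t-j}=\ip{b_j}{U^jz_{t-j}}+\eta_{t-j}$, the predictor $J^{-1}\sum_jb_jX_{t-j}$ of $z_t$ has error
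\[
J^{-1}\sum_{j=1}^Lb_j\eta_{t-j}+J^{-1}\sum_{j=1}^Lb_jb_j^\top(U^jz_{t-j}-z_t).
\]
By \eqref{eq:drift} its mean square is at most $C(\sigma^2/L+L\varepsilon^2)\le C(p+\sigma^2/t)$.

(b) Fix $u'\in\D$ and let $H$ be the set of group elements $V$ with $Vu'$ parallel to $u$. If $\mu(H)>0$, the translates $U^jH$ cannot all be disjoint, so $U^mH$ meets $H$ for some $m\ge1$. Then $U^mu=\pm u$ and $U^{2m}u=u$, which is excluded. So $\mu(H)=0$. For $V\notin H$ we have $\ip{u'}{V^\top x}\ne0$ for $\gamma_u$-almost every $x$. Fubini's theorem and a union over $u'$ give the claim.

(c) The value of $T$ is chosen at the end and depends only on $\beta$ and the fixed data. Suppose that no $\delta$ works, and take a sequence of counterexamples with $\delta\to0$.

Let $\operatorname{gap}(y)$ be the difference between the two largest entries of $(\ip ay)_{a\in\A}$. For $\theta>0$, \eqref{eq:nominal} implies
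\[
q\,\#\{j\le T/q:a_{t-j}\ne\alpha(U^{-j}x)\}\le\delta/\theta+q\,\#\{j\le T/q:\operatorname{gap}(U^{-j}x)\le\theta\}.
\]
The upper limit of the right side is at most $T\mu\{V:\operatorname{gap}(V^\top x)\le\theta\}$, which tends to zero with $\theta$ because $x$ is regular. So the left side tends to zero. The map $V\mapsto V\alpha(V^\top x)$ is continuous $\mu$-almost everywhere. Equidistribution therefore gives, for each $s\in[0,T]$,
\begin{equation}\label{eq:averages}
q\sum_{1\le j\le s/q}b_jb_j^\top\to sM,\qquad q\sum_{1\le j\le s/q}U^{j-1}Q_0U^{1-j}\to s\overline Q,
\end{equation}
where $M=M(x)$.

Put $Y_j=U^jP_{t-j}U^{-j}/p$ for $0\le j\le T/q$. These matrices are bounded by (a), independently of $T$, because $t-j\ge2/q$ and $\sigma^2q=p$. Using $\varepsilon^2=pq$ and $\Gamma=U+O(pq)$ in \eqref{eq:kalman}, we obtain
\[
Y_{j-1}=Y_j+q\big(U^{j-1}Q_0U^{1-j}-Y_jb_jb_j^\top Y_j\big)+O(q^2+pq).
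\]
By the Arzel\`a--Ascoli theorem, a subsequence of the functions $s\mapsto Y_{\lfloor s/q\rfloor}$ converges uniformly on $[0,T]$ to a Lipschitz function $Y$ with $0\preceq Y\preceq CI$. Sum the recursion, approximate $Y$ uniformly by step functions, and apply \eqref{eq:averages}. This gives $Y(0)=Y(s)+\int_0^s(\overline Q-YMY)$, that is, $Y'=YMY-\overline Q$.

Let $A=M^{1/2}YM^{1/2}$, $B=M^{1/2}\Pi(x)M^{1/2}$, and $D=A-B$. Then $D'=A^2-B^2=AD+DB$, and
\[
(\tr D^2)'=2\tr\big(D^2(A+B)\big)\ge2\lambda_{\min}(B)\tr D^2 .
\]
Since $D(T)$ is bounded, $\|Y(0)-\Pi(x)\|\le Ce^{-cT}$. Choose $T$ with $Ce^{-cT}<\beta$. As $P_t/p\to Y(0)$, this contradicts the choice of the sequence.
\end{proof}

The second lemma converts an error covariance into regret. Regret arises when the prediction is within $O(\sqrt p)$ of a tie, so we need the law of the prediction at that scale. We recover it by deconvolution from the law of the state.

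\begin{lemma}\label{lem:boundary}
Along a sequence $p\to0$, let $(z,\hat z,S)$ be random, with $0\preceq S\preceq CI$ and $z\sim\N(0,I)$, and let the law of $z$ given $(\hat z,S)$ be $\N(\hat z,pS)$. Suppose that for each $u\in\D$, for $\gamma_u$-almost every $x$, and for each $\beta>0$, some open neighborhood $\mathcal V$ of $x$ satisfies
\begin{equation}\label{eq:local}
\Prob\big(\hat z\in\mathcal V,\ \|S-\Pi(x)\|>\beta\big)=o(\sqrt p).
\end{equation}
Then $\E[h(z)-h(\hat z)]/p\to\kappa$.
\end{lemma}
\begin{proof}
We may write $z=\hat z+\sqrt p\,S^{1/2}\zeta$ with $\zeta\sim\N(0,I)$ independent of $(\hat z,S)$. Since $\E\,h(\hat z)=\E\ip{\alpha(\hat z)}z$,
\begin{equation}\label{eq:pairs}
\E[h(z)-h(\hat z)]=\sum_{a\ne b}\E\big[\ip{b-a}z\,\one\{\alpha(\hat z)=a,\ \alpha(z)=b\}\big].
\end{equation}
Fix $a\ne b$, and put $u=b-a$, $m=\ip u{\hat z}/\sqrt p$, and $y=\ip uz/\sqrt p=m+u^\top S^{1/2}\zeta$. Let $\nu_p(dx,dm,dS)$ be $p^{-1/2}$ times the law of $(\hat z,m,S)$.

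\emph{Step 1: compactness.} On an event of probability at least $1/2$ that depends only on $\zeta$, we have $|z-\hat z|\le C\sqrt p$. Since $z$ is standard Gaussian, uniformly in $j\in\mathbb Z$,
\begin{equation}\label{eq:tight}
\int(1+|x|)\one\{j\le m\le j+1\}\,d\nu_p\le\frac2{\sqrt p}\,\E\big[(C+|z|)\one\{|y-j|\le C\}\big]\le C .
\end{equation}
So the measures $(1+m^2)^{-1}\nu_p$ have bounded mass and are tight. From any subsequence, extract a further one along which they converge weakly to a finite measure $(1+m^2)^{-1}\nu$. By the extended continuous mapping theorem,
\begin{equation}\label{eq:mapping}
\int f_p\,d\nu_p\to\int f\,d\nu
\end{equation}
whenever $|f_p|\le C/(1+m^2)$ and, for $\nu$-almost every $\omega$, $\omega_p\to\omega$ implies $f_p(\omega_p)\to f(\omega)$.

\emph{Step 2: a convolution identity.} Let $f$ be continuous and compactly supported on $\R^d\times\R$. We compute the limit of $p^{-1/2}\E f(z,y)$ in two ways, by \eqref{eq:mapping} and directly from the Gaussian density of $z$. The result is
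\begin{equation}\label{eq:convolution}
\int\E_\zeta f\big(x,m+u^\top S^{1/2}\zeta\big)\,d\nu=\iint f(x,y)\,dy\,\gamma_u(dx).
\end{equation}
This is an identity between locally finite measures, so it extends to Borel $f$ that are nonnegative or $\gamma_u\otimes dy$-integrable. In particular, a $\gamma_u$-null set of values of $x$ is $\nu$-null.

If \eqref{eq:local} holds at $x$ for all $\beta$, and $S\ne\Pi(x)$, then $(x,m,S)$ has an open neighborhood whose $\nu_p$-mass tends to zero. Such a point lies outside the support of $\nu$. Hence $S=\Pi(x)$ holds $\nu$-almost everywhere. Write $v(x)=u^\top\Pi(x)u$, which is bounded.

\emph{Step 3: deconvolution.} Let $\varphi$ be a function on $\R$ whose Fourier transform $\widehat\varphi$ is smooth and compactly supported. For $v\ge0$, define $\varphi_v$ by $\widehat\varphi_v(\theta)=e^{v\theta^2/2}\widehat\varphi(\theta)$. The convolution of $\varphi_v$ with $\N(0,v)$ is $\varphi$, the two functions have the same integral, and $\|\varphi_v\|_{L^1}$ is bounded for bounded $v$. For a Borel set $B$, apply \eqref{eq:convolution} to $f(x,y)=\one_B(x)\varphi_{v(x)}(y)$ to get
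\[
\int\one_B(x)\varphi(m)\,d\nu=\gamma_u(B)\int\varphi(m)\,dm .
\]
Such $\varphi$ are dense in the Schwartz space, and both sides are tempered distributions in $\varphi$. Therefore the $(x,m)$-marginal of $\nu$ is $\gamma_u(dx)\,dm$.

\emph{Step 4: the limit.} Let $\ell(x)=\max(\ip ax,\ip bx)-\max_{a'\in\A\setminus\{a,b\}}\ip{a'}x$, with $\ell\equiv1$ if $k=2$. On $u^\perp$ we have $F_{ab}=\{\ell\ge0\}$, and $\gamma_u\{\ell=0\}=0$ because no three actions are collinear. The event $\{\alpha(\hat z)=a,\ \alpha(z)=b\}$ contains
\[
\{m<0,\ y>0,\ \ell(\hat z)>0,\ \ell(z)>0\}
\]
and is contained in the same event with weak inequalities. So the $(a,b)$ term of \eqref{eq:pairs}, divided by $p$, lies between the $\nu_p$-integral of
\[
f_p(x,m,S)=\E_\zeta\big[(m+u^\top S^{1/2}\zeta)_+\one\{m<0,\ \ell(x)>0,\ \ell(x+\sqrt p\,S^{1/2}\zeta)>0\}\big]
\]
and that of its version with weak inequalities. Both functions are bounded by $C/(1+m^2)$. Both converge to the same limit, in the sense required by \eqref{eq:mapping}, outside the $\nu$-null set where $m=0$ or $\ell(x)=0$. With $\zeta_1\sim\N(0,1)$, the common limit of the integrals is
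\[
\int_{F_{ab}}\int_{-\infty}^0\E\big(m+\sqrt{v(x)}\,\zeta_1\big)_+\,dm\,\gamma_u(dx)=\frac14\int_{F_{ab}}v(x)\,\gamma_u(dx).
\]
This does not depend on the subsequence. Summing over $a\ne b$ gives \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:upper} and Lemma \ref{lem:riccati}(a) give, for every $t\ge1$,
\begin{equation}\label{eq:rate}
R_t^\KODE\le C(tp+1+\sigma^2\log t).
\end{equation}
Hence $R_n^*\le R_n^\KODE=O(np)$. Let $\pi$ be any sequence of policies with $R_n^\pi=O(np)$.

The hypotheses imply $nq\to\infty$, so $t_0=\lceil\sqrt{n/q}\,\rceil$ satisfies $t_0q\to\infty$ and $t_0/n\to0$. Let $\tau$ be uniform on $\{t_0+1,\dots,n\}$ and independent of everything else. We apply Lemma \ref{lem:boundary} to $(z_\tau,\hat z_\tau,P_\tau/p)$ under $\pi$. By Lemmas \ref{lem:facts}(a) and \ref{lem:riccati}(a), only \eqref{eq:local} needs checking, and by Lemma \ref{lem:riccati}(b) we may assume that $x$ is regular.

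Fix $\beta>0$ and take $T,\delta$ from Lemma \ref{lem:riccati}(c). The functions $\Delta(a,\cdot)$ are Lipschitz, so the left side of \eqref{eq:nominal} at $t=\tau$ is at most $W_1+CW_2+CT|\hat z_\tau-x|$, where
\[
W_1=q\sum_{1\le j\le T/q}\Delta(a_{\tau-j},z_{\tau-j}),\qquad W_2=q\sum_{1\le j\le T/q}|U^jz_{\tau-j}-\hat z_\tau| .
\]
We have $\E W_1\le TR_n^\pi/(n-t_0)=O(p)$. We also have $\E W_2^2=O(p)$, by \eqref{eq:drift}, $\varepsilon^2/q=p$, and $\E|z_\tau-\hat z_\tau|^2=O(p)$. Let $\mathcal V$ be the open ball around $x$ of radius $\delta/(2CT)$. Far enough along the sequence, Lemma \ref{lem:riccati}(c) and Markov's inequality give
\[
\Prob\big(\hat z_\tau\in\mathcal V,\ \|P_\tau/p-\Pi(x)\|>\beta\big)\le\Prob(W_1>\delta/4)+\Prob(CW_2>\delta/4)=O(p).
\]
This proves \eqref{eq:local}. By Lemma \ref{lem:boundary},
\begin{equation}\label{eq:universal}
\sum_{t=t_0+1}^n\E[h(z_t)-h(\hat z_t)]=(\kappa+o(1))\,np .
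\end{equation}

For KODE, the left side of \eqref{eq:universal} equals $R_n^\KODE-R_{t_0}^\KODE$, and $R_{t_0}^\KODE=o(np)$ by \eqref{eq:rate}. This proves the first claim. For the second, choose $\pi$ with $R_n^\pi\le R_n^*+p$. Then \eqref{eq:basic} and \eqref{eq:universal} give $R_n^*\ge(\kappa+o(1))np$, and $R_n^*\le R_n^\KODE$ gives the reverse inequality.
\end{proof}

The proof explains why exploration does not help. To reduce the error covariance by a constant fraction, a policy must depart from the \emph{Oracle} in a constant fraction of rounds, and that costs far more than $p$ per round.

\subsection{Impact of LGDS Observability on KODE}\label{sec:obs}

It is argued in \cite{kode} that observability makes KODE explore implicitly. Our results use observability along every action sequence. The next theorem determines when observability from each single action is enough.

\begin{theorem}\label{thm:resonance}
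Consider \eqref{eq:slow} with $Q_0=I$ and $0<\varepsilon<1$, and let $U$ have distinct eigenvalues. Call a finite set $\A$ of unit vectors admissible if $(U,a^\top)$ is observable for each $a\in\A$.

(a) If $U$ is nonresonant, then for every admissible $\A$ and fixed $\sigma$, $\limsup_nR_n^\KODE/n=O(\varepsilon)$ as $\varepsilon\to0$.

(b) Otherwise there are an admissible $\A$ and $c>0$ such that $R_n^\KODE\ge cn$ for all $n$, $\varepsilon$, and $\sigma$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:vdw}, Lemma \ref{lem:riccati}(a), and Theorem \ref{thm:upper}.

For (b), we choose a $U$-invariant subspace $E$ and a subspace $W\subset E$. At least one of three cases occurs.
\begin{itemize}
\item Both $1$ and $-1$ are eigenvalues. Let $E$ be the span of the two eigenvectors, and $W$ the line through their sum.
\item A nonreal eigenvalue is a root of unity. Let $E$ be its rotation plane, and $W$ any line in $E$.
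\item There are nonreal eigenvalues $\lambda$ and $\lambda'\notin\{\lambda,\bar\lambda\}$ whose ratio is a root of unity. Let $E\cong\mathbb C^2$ be the sum of their rotation planes, identified so that $U=\operatorname{diag}(\lambda,\lambda')$, and let $W=\mathbb C(1,1)$.
\end{itemize}
In each case the images $U^jW$ form a finite family of at least two subspaces, any two of which meet only at the origin. No nonzero vector in these subspaces is orthogonal to an eigenvector of $U|_E$.

Choose a finite net of the unit sphere in each subspace, and let $\mathcal B$ be the union of the nets. Distinct subspaces make a positive angle. So if the nets are fine enough, then for each nonzero $x$ in one of the subspaces, all maximizers of $\ip bx$ over $b\in\mathcal B$ lie in that subspace. Take $b_0\in E^\perp$ not orthogonal to any eigenvector of $U|_{E^\perp}$, with $b_0=0$ if $E=\R^d$. Then
\[
\A=\{(b+b_0)/\sqrt{1+|b_0|^2}:b\in\mathcal B\}
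\]
is admissible, and $\alpha(x)$ depends only on the $E$-component of $x$.

Replace $W$ by one of its images so that $a_1=\alpha(0)\in W\oplus E^\perp$, and put $H_t=U^{t-1}W\oplus E^\perp$. We claim that almost surely
\[
a_t\in H_t,\qquad\hat z_t\in H_t,\qquad P_tH_t\subseteq H_t,
\]
and that $\hat z_t$ has a nonzero $E$-component for $t\ge2$. The claim holds at $t=1$. If it holds at $t$, then \eqref{eq:kalman} gives $P_{t+1}H_{t+1}\subseteq H_{t+1}$ and
\[
\hat z_{t+1}=\sqrt{1-\varepsilon^2}\,U(\hat z_t+\omega_tP_ta_t)\in H_{t+1},
\]
where the scalar $\omega_t$ is conditionally a nondegenerate Gaussian. The $E$-component of $\hat z_{t+1}$ is almost surely nonzero. For $t=1$ this is because $P_1a_1=a_1$, and for $t\ge2$ it is because that of $\hat z_t$ is nonzero. The choice of the nets now gives $a_{t+1}\in H_{t+1}$, which completes the induction.

The spaces $H_t$ are deterministic and $z_t\sim\N(0,I)$, so
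\[
r_t^\KODE\ge\E\Big[h(z_t)-\max_{a\in\A\cap H_t}\ip a{z_t}\Big].
\]
The right side is positive, because some action lies outside $H_t$ and each action is the unique maximizer on an open set. It takes finitely many values, none of which depends on $\varepsilon$ or $\sigma$.
\end{proof}

At a resonance, KODE's own switching can cancel the rotation that would otherwise reveal the hidden directions.

\section{Worked Examples}\label{sec:examples}

\subsection{The Optimal Constant in the Plane}

Let $d=2$ and $Q_0=I$, let $U$ rotate by an irrational multiple of $\pi$, and let $\A$ consist of $k$ equally spaced unit vectors. Assumption \ref{as:slow} holds and $\overline Q=I$. Under $\mu$, the angle between $x\ne0$ and $V\alpha(V^\top x)$ is uniform on $[-\pi/k,\pi/k]$. Hence the direction orthogonal to $x$ is an eigenvector of $M(x)$, with eigenvalue $s_k=\frac12-\frac k{4\pi}\sin\frac{2\pi}k$. Ties occur on $k$ rays, each with $|u|=2\sin(\pi/k)$, and \eqref{eq:kappa} becomes
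\[
\kappa=\frac{k\sin(\pi/k)}{2\sqrt{2\pi s_k}} .
\]
This equals $1/\sqrt\pi$ for $k=2$ and about $1.32$ for $k=4$.

\subsection{Why the Earlier Bound Needs Repair}

First let $d=k$, $\Gamma=0$, $Q=Z_1=I$, and $\A=\{e_1,\dots,e_k\}$. Then $P_t=P_a=I$, and every policy has regret $w(I)\sim\sqrt{2\log k}$ per round. Bound \eqref{eq:quadratic} is exact here, while \eqref{eq:old} gives $2/\sqrt\pi$ per round. The half-normal formula used in \cite{kode} does not apply, because the \emph{Oracle}'s action depends on the prediction error.

The second defect appears with four actions. Let $\sigma=1$, $\A=\{\pm e_1,\pm e_2\}$, and
\[
\Gamma=\sqrt{1-\varepsilon^2}\begin{pmatrix}0&-1/2\\2&0\end{pmatrix},\qquad Q=Z_1=\varepsilon^2\begin{pmatrix}1&0\\0&4\end{pmatrix}.
\]
After halving the second state coordinate, $\Gamma$ is a damped quarter turn, $Q=\varepsilon^2I$, and action $\pm e_i$ measures coordinate $i$ with gain $\pm i$. In these coordinates $P_{\pm e_i}$ is diagonal, and its entries $v$ (measured) and $v'$ (unmeasured) solve
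\[
v'=(1-\varepsilon^2)\frac v{1+i^2v}+\varepsilon^2,\qquad v=(1-\varepsilon^2)v'+\varepsilon^2 .
\]
Both equal $(\sqrt2/i+o(1))\varepsilon$. For small $\varepsilon$, the matrix $P_{e_1}$ therefore dominates every $P_a$ and $Z_1$. All hypotheses of \cite[Theorem 1]{kode} hold, and \eqref{eq:old} asserts regret $O(\sqrt\varepsilon)$ per round.

However, the induction in Theorem \ref{thm:resonance} shows that $\hat z_t$ and $a_t$ lie on a coordinate axis that alternates deterministically. With independent standard Gaussians $\zeta_1,\zeta_2$, it follows that
\[
\liminf_{n\to\infty}R_n^\KODE/n\ge\E\max(|\zeta_1|,2|\zeta_2|)-2\,\E|\zeta_2|>0
\]
for every $\varepsilon\in(0,1)$. So \eqref{eq:old} can fail by an unbounded factor even for fixed $k$, and a covariance bound that accounts for switching, as in Theorem \ref{thm:upper}, is necessary.

\section{Conclusion}\label{sec:conclusion}

We proved a regret bound for KODE that is quadratic in the relative Kalman filter error and valid for every LGDS. Under controllability and pathwise observability, KODE is order-optimal among all policies. For generic slowly drifting systems it attains the exact optimal constant \eqref{eq:kappa}, while at resonances it can fail although every action observes the state. Theorem \ref{thm:sharp} is asymptotic for fixed $U$, $Q_0$, and $\A$, and it gives no rate of convergence. A rate in terms of the distance of $U$ from resonance, and an extension to unknown dynamics, remain open.

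\end{document}
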